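\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\Q}{\mathbb Q}
\newcommand{\R}{\mathbb R}
\newcommand{\dd}{{\rm d}}
\newcommand{\ep}{\varepsilon}
\newcommand{\si}{\sigma}
\newcommand{\one}{\mathbf 1}
\newcommand{\fB}{\mathfrak B}
\newcommand{\fN}{\mathfrak N}
\newcommand{\fS}{\mathfrak S}

\title{Markowitz's model with different borrowing and saving rates:\\ crashes can create arbitrarily many trading regions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the continuous-time Markowitz problem when borrowing costs more than saving earns. The stock is a jump-diffusion with finite jump intensity, can jump downwards, and has a mean return above both rates. If it can also jump upwards, any surplus over the target may be withdrawn. We prove that the value function solves the Hamilton-Jacobi-Bellman equation classically, and we identify the optimal feedback.

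Without jumps, Guan, Shi and Xu proved that the wealth axis splits into three intervals, on which the investor borrows, holds only the stock, and saves. We show that this theorem fails for every crash distribution bounded away from total loss. It also fails whenever the logarithmic crash size has a Weibull-type tail of order greater than one, as in Merton's model. In each such model, for a suitable saving rate and horizon, the saving and all-in-stock regions alternate any prescribed number of times.

For bounded crashes we locate saving bands in the limit where the jump intensity, the diffusion variance and the excess return over the borrowing rate are proportional to $\ep\to0$. The value function is of order $\ep^n$ between two explicit thresholds, the capitals needed to survive $n-1$ and $n$ worst-case crashes, and a saving band begins at the upper one. For a single crash size, the number of bands in this limit grows at least linearly with the horizon.

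\bigskip
\noindent{\bf Keywords.} Mean-variance portfolio selection; different borrowing and saving rates; jump-diffusion; free boundary; worst-case crash hedging

\bigskip
\noindent{\bf 2020 Mathematics Subject Classification.} 91G10; 93E20; 35R35; 60J76.
\end{abstract}

\section{Introduction}

In the portfolio theory of Markowitz \cite{Ma52}, an investor weighs the mean of her terminal wealth against its variance. In continuous time with one interest rate this is a linear-quadratic control problem, and the optimal stock holding is an affine function of wealth; see Zhou and Li \cite{ZL00}. Price jumps change the coefficients of that function but not its form; see Lim \cite{Li05} and \v Cern\'y and Kallsen \cite{CK07}. Under cone constraints, Czichowsky and Schweizer \cite{CS13} obtain one affine function on each side of the target.

A borrowing rate $r_2$ above the saving rate $r_1$ makes the wealth equation nonlinear. Fleming and Zariphopoulou \cite{FZ91} treated a consumption problem with two rates, and Cvitani\'c and Karatzas \cite{CK93} developed a duality based on fictitious rates between $r_1$ and $r_2$. For Markowitz's problem, Ji \cite{Ji} gave sufficient conditions for optimality, and Fu, Lari-Lavassani and Li \cite{FLL10} proposed a piecewise quadratic value function. Guan, Shi and Xu \cite{GSX} showed that this proposal is incorrect and solved the problem in the Black-Scholes market. Their main structural result is that the wealth axis consists of three ordered intervals. A poor investor borrows, an investor close to her target saves, and in between she keeps exactly her wealth in the stock. We call this the \emph{three-region theorem}. They conclude by asking what happens when the stock price has jumps.

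This paper answers that question for stocks that can crash. The analytic part of the theory survives: the value function is a classical solution of the Hamilton-Jacobi-Bellman (HJB) equation, and the optimal portfolio is a continuous feedback. The three-region theorem does not survive. Suppose that crashes are bounded away from total loss, or that their logarithms have a Weibull-type tail of order greater than one, which covers the model of Merton \cite{Me76}. Then, for a suitable saving rate and horizon, the investor switches between saving and full investment as many times as we please as her wealth increases (Theorem \ref{thm:main}). The crashes may be as small and as rare as we like. The spread $r_2-r_1$ that we need is large compared with the variance rate of the stock.

The financial reason is that wealth buys protection against a whole number of crashes. Suppose crashes are rare and bounded, other risk is small, and borrowing brings little extra return. There is then a smallest capital $b_n$ with which the target can be reached despite $n$ crashes. An investor just above $b_n$ would lose two units of protection in one crash if she were fully invested, so she keeps some cash. When the horizon is long, a somewhat richer investor can lose only one unit, and for her the cash is not worth its low return. Cash becomes attractive again at $b_{n+1}$. Theorem \ref{thm:rare} makes this precise and gives $b_n$ in closed form.

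The capitals $b_n$ obey the indifference principle of worst-case crash models, due to Hua and Wilmott \cite{HW97} and Korn and Wilmott \cite{KW02}; see also Korn and Steffensen \cite{KS07}. In those models the number of crashes to be survived is an input. Here it is selected by the investor's wealth. Optimal strategies with several bands are also known in dividend problems with jumps; see Azcue and Muler \cite{AM05}. We know of no earlier result of this kind for mean-variance portfolios.

The proof in \cite{GSX} uses the maximum principle for a local parabolic equation, and the HJB equation here is nonlocal. We work instead with two-sided estimates of the value function. The upper bounds come from explicit portfolios. The lower bounds use the duality of \cite{CK93}, with a measure that forces a prescribed number of crashes for as long as the implied fictitious rate stays above $r_1$. Convexity then turns these estimates into information on the trading regions.

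Section \ref{sec:model} sets up the model and Section \ref{sec:main} states the results. Sections \ref{sec:upper} and \ref{sec:lower} contain the upper and lower bounds. Sections \ref{sec:bounded} and \ref{sec:unbounded} apply them to bounded and unbounded crashes, and Section \ref{sec:cr} lists what remains open. The appendix proves the regularity and verification theorems.

\section{Model Formulation}\label{sec:model}

The filtration is generated by a Brownian motion $W$ and an independent Poisson random measure $\mathsf N$ with intensity $\dd t\,\nu(\dd z)$, and is augmented as usual. The stock price satisfies
\[
\dd S_t=S_{t-}\Big(\hat\mu\,\dd t+\si\,\dd W_t+\int z\,\mathsf N(\dd t,\dd z)\Big),
\]
so its mean return is $\mu=\hat\mu+\int z\,\nu(\dd z)$. Throughout, $\nu$ is a finite measure on $(-1,\infty)$, all coefficients are constant, and
\begin{equation}\label{standing}
\si>0,\qquad \int z^2\,\nu(\dd z)<\infty,\qquad \lambda:=\nu((-1,0))>0,\qquad \mu>r_2>r_1 .
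\end{equation}
A jump $z<0$ is called a \emph{crash}, and $j=-\log(1+z)>0$ is its \emph{depth}. Let $\bar\nu$ be the image of $\nu|_{(-1,0)}$ under $z\mapsto j$.

A cash balance $y$ earns interest at the rate $R(y)=\min(r_1y,r_2y)$. If the amount $\pi_s$ is held in the stock, the wealth satisfies
\begin{equation}\label{wealth}
\dd X_s=\big[R(X_s-\pi_s)+\hat\mu\pi_s\big]\dd s+\si\pi_s\,\dd W_s+\pi_s\int z\,\mathsf N(\dd s,\dd z),\qquad X_t=x .
\end{equation}
A portfolio is admissible if it is predictable and $\E\int_t^T\pi_s^2\,\dd s<\infty$. For a target $d>0$, the problem is
\begin{equation}\label{value}
V(x,t)=\inf_\pi\E\big[((d-X_T)^+)^2\big].
\end{equation}
Saving alone reaches the target from the wealth $h(t)=de^{-r_1(T-t)}$. The domain of interest is therefore
\[
Q^T=\{(x,t): x<h(t),\ 0\le t<T\}.
\]

\begin{remark}\label{rem:quad}
If there are no upward jumps, Theorem \ref{thm:veri} shows that on $Q^T$ the solution of \eqref{value} also minimizes $\E[(X_T-d)^2]$, with the same value. This is the form of Markowitz's problem studied in \cite{GSX}. An upward jump can carry the wealth past the target. In that case \eqref{value} is the quadratic problem in which a surplus may be withdrawn, as in Cui, Li, Wang and Zhu \cite{CLWZ}.
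\end{remark}

Below, $c$ and $C$ denote positive constants that may change from line to line. We write $a_\ep\asymp b_\ep$ if $c\,b_\ep\le a_\ep\le C\,b_\ep$ for all small $\ep$.

\section{Main Results}\label{sec:main}

At a point $(x,t)\in Q^T$, put
\begin{equation}\label{H}
H(\pi)=\tfrac12\si^2\pi^2V_{xx}+\big(R(x-\pi)+\hat\mu\pi\big)V_x+\int\big(V(x+\pi z,t)-V(x,t)\big)\nu(\dd z).
\end{equation}

\begin{theorem}[Solvability of the HJB equation]\label{thm:V}
The function $V$ is continuous on $\R\times[0,T]$ and vanishes for $x\ge h(t)$. It is convex in $x$, and $V_x$ is Lipschitz in $x$. Moreover $V\in C^{2,1}(Q^T)$, and in $Q^T$
\[
V_t+\min_{\pi\in\R}H(\pi)=0,\qquad V_x<0,\qquad c\le V_{xx}\le C .
\]
\end{theorem}
\begin{proof}See the appendix.\end{proof}

\subsection{Optimal Portfolio}

Define the \emph{shadow rate}
\begin{equation}\label{rho}
\rho(x,t)=\hat\mu+\frac{\si^2xV_{xx}(x,t)+\int zV_x(x+xz,t)\,\nu(\dd z)}{V_x(x,t)} .
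\end{equation}
It is continuous on $Q^T$. It is the interest rate at which a fully invested agent would wish neither to borrow nor to save. The borrowing, all-in-stock and saving regions are
\[
\fB=\{\rho>r_2\},\qquad \fN=\{r_1\le\rho\le r_2\},\qquad \fS=\{\rho<r_1\}.
\]
Their sections at time $t$ are denoted by $\fB_t,\fN_t,\fS_t$. For $\nu=0$ these are the regions of \cite{GSX}.

\begin{theorem}[Verification theorem]\label{thm:veri}
The function $H$ has a unique minimizer $\pi^*(x,t)$. It is continuous on $Q^T$ and satisfies $c(h(t)-x)\le\pi^*\le C(h(t)-x)$. We have $\pi^*>x$ on $\fB$, $\pi^*=x$ on $\fN$, and $\pi^*<x$ on $\fS$.

From every point of $Q^T$ an optimal portfolio exists. Every optimal portfolio equals $\pi^*(X_{s-},s)$, almost everywhere, until the first time that $X_s\ge h(s)$. From then on it is optimal to hold only cash. If there are no upward jumps, this portfolio also minimizes $\E[(X_T-d)^2]$.
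\end{theorem}
\begin{proof}See the appendix.\end{proof}

Thus, as in the Black-Scholes market, the investor never sells short, borrows when her wealth is low, and saves when it is close to $h(t)$. The difference lies between these two extremes.

\subsection{Alternating Trading Regions}

We consider two classes of crash distributions.
\begin{itemize}
\item[(H1)] The largest crash $k:=-\min\operatorname{supp}\nu$ satisfies $k<1$.
\item[(H2)] $-\log\bar\nu((j,\infty))\sim aj^\alpha$ as $j\to\infty$, for some $a>0$ and $\alpha>1$.
\end{itemize}
Merton's lognormal jumps satisfy (H2) with $\alpha=2$.

\begin{theorem}[Arbitrarily many trading regions]\label{thm:main}
Fix $\si,\nu$ and $\mu>r_2$ as in \eqref{standing}, and assume {\rm(H1)} or {\rm(H2)}. For every integer $M$ there are a saving rate $r_1<r_2$, a horizon $T$, and wealth levels
\[
0<x_1<x_1'<x_2<x_2'<\dots<x_M<x_M'<h(0)
\]
such that each $x_i$ is an interior point of $\fN_0$ and each $x_i'$ belongs to $\fS_0$. In particular, both $\fN_0$ and $\fS_0$ have at least $M$ connected components.
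\end{theorem}
\begin{proof}See Section \ref{sec:bounded} for (H1) and Section \ref{sec:unbounded} for (H2).\end{proof}

Adding one constant to $\mu$, $r_1$ and $r_2$ only rescales the wealth axis, so the rates in these examples can be made positive. The examples also show that the optimal proportion $\pi^*/x$ need not be monotone in wealth, although it is monotone in the computations of \cite{GSX}. Together with \cite[Proposition 3.2]{GSX}, which covers $\nu=0$, the theorem characterizes the Black-Scholes model.

\begin{corollary}
Let $\si>0$, and let $\nu$ be a finite measure, possibly zero, carried by $[-k,0)$ for some $k<1$. The three-region theorem holds for all rates $\mu>r_2>r_1$ and all horizons if and only if $\nu=0$.
\end{corollary}

\subsection{Rare Crashes}

Under (H1) we can say where the bands are. Fix $r_1<r_2$ and $\theta>0$. For $\ep>0$, consider the stock with
\begin{equation}\label{family}
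\text{volatility }\sqrt\ep\,\si,\qquad\text{jump measure }\ep\nu,\qquad\text{mean return }r_2+\ep\theta .
\end{equation}
Let $V_\ep$ and $\pi^*_\ep$ be its value function and feedback. Put $q=1-k$, and for $n\ge0$ define
\begin{equation}\label{Bn}
B_n(m)=\E\big[q^{-\min(n,\mathcal P)}\big],\qquad \mathcal P\text{ a Poisson variable with mean }mq/k .
\end{equation}
For $m>0$ we have $1=B_0<B_1<\dots$ and $B_n\uparrow e^m$, and also
\begin{equation}\label{gap}
qB_n<B_{n-1},\qquad n\ge1 .
\end{equation}
Fix $t<T$ and set
\[
m=(r_2-r_1)(T-t),\qquad b_n=de^{-r_2(T-t)}B_n(m).
\]
Then $b_n\uparrow h(t)$.

\begin{theorem}[Location of the bands]\label{thm:rare}
Assume {\rm(H1)} and let $n\ge1$. The following statements hold for the stock \eqref{family} as $\ep\to0$.
\begin{itemize}
\item[\rm(i)] $V_\ep(x,t)\asymp\ep^n$ for $b_{n-1}<x<b_n$.
\item[\rm(ii)] $\limsup_\ep\pi^*_\ep(x,t)\le(x-b_{n-1})/k$, locally uniformly in $x\in(b_n,h(t))$. Hence every compact subset of the nonempty interval
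\[
\big(b_n,\ \min(b_{n-1}/q,\,h(t))\big)
\]
lies in $\fS_t$ for small $\ep$. Moreover, there are $x_\ep\to b_n$ with $\pi^*_\ep(x_\ep,t)\to(b_n-b_{n-1})/k$.
\item[\rm(iii)] For each compact interval $I\subset(q^{1-n},q^{-n})$ there is $m_0=m_0(I,\si,\nu,\theta)$ with the following property. If $m\ge m_0$, then all of $b_0I$, apart from a set of Lebesgue measure $O(\ep)$, lies in the interior of $\fN_t$.
\item[\rm(iv)] If all crashes have the same size $k$, then for small $\ep$ both $\fN_t$ and $\fS_t$ have at least $\lfloor(1-k)m/10\rfloor$ components.
\end{itemize}
\end{theorem}
\begin{proof}See Section \ref{sec:bounded}.\end{proof}

Part (i) says that the risk falls by a factor of order $\ep$ at each threshold. By part (ii), an investor above $b_n$ does not let a single crash take her below $b_{n-1}$, in the limit. The holding $(b_n-b_{n-1})/k$ is the one that a largest crash takes from $b_n$ exactly to $b_{n-1}$. This is the indifference rule of \cite{KW02}, with no diffusion and no leverage. The efficient frontier inherits the same steps.

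\begin{corollary}[Efficient frontier]
Assume {\rm(H1)} and no upward jumps. Let $n\ge1$, and let $\zeta>0$ satisfy $B_{n-1}(m)<xe^{r_2(T-t)}/\zeta<B_n(m)$. Then, for the stock \eqref{family},
\[
\inf\{\operatorname{Var}X_T:\ \E X_T\ge\zeta\}\asymp\ep^n .
\]
\end{corollary}
\begin{proof}
If $\E X_T\ge\zeta$, then $\operatorname{Var}X_T\ge\E[((\zeta-X_T)^+)^2]\ge c\ep^n$, by Theorem \ref{thm:rare}(i) with target $\zeta$. For a target $d$ slightly above $\zeta$, the optimal portfolio has $\E[(X_T-d)^2]\le C\ep^n$. Its variance is then at most $C\ep^n$, and its mean exceeds $\zeta$ for small $\ep$.
\end{proof}

\section{Normalized Market and Upper Bounds}\label{sec:upper}

Fix $t$ and let $\tau=T-t$. Multiply $X_s$ and $\pi_s$ by $e^{r_2(T-s)}/d$, and rescale $[t,T]$ to $[0,1]$. This gives the \emph{normalized market}
\begin{equation}\label{normal}
T=d=1,\quad r_2=0,\quad r_1=-m,\quad\text{volatility }\sqrt\ep\,\si,\quad\text{jump measure }\ep\nu,\quad\text{mean return }\ep\theta,
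\end{equation}
with $m=(r_2-r_1)\tau$, $\theta=\mu-r_2$ and $\ep=\tau$. The value is divided by $d^2$, and the three regions correspond to each other. Every pair $(\ep,m)\in(0,\infty)^2$ arises from some choice of $\tau$ and $r_1$. The stock \eqref{family} leads to \eqref{normal} with $\ep\tau$ in place of $\ep$.

Until the end of Section \ref{sec:unbounded} we work in \eqref{normal}, with $\si,\nu,\theta$ fixed. We write
\[
V(x)=V(x,0),\qquad Y(x)=-V_x(x,0),\qquad \hat\mu_\ep=\ep\Big(\theta-\int z\,\nu(\dd z)\Big).
\]
The function $Y$ is nonnegative and nonincreasing. By convexity,
\begin{equation}\label{secant}
\frac{V(x)-V(x'')}{x''-x}\le Y(x)\le\frac{V(x')}{x-x'},\qquad x'<x<x'' .
\end{equation}
Let $N_s$ count the crashes up to time $s$, let $j_1,j_2,\dots$ be their depths, and set
\[
\Sigma=\sum_{i\le N_1}j_i,\qquad \Gamma=\sum_{i\le N_1}(e^{j_i}-1).
\]

Suppose $x>0$ and a proportion $p_s\in[0,1]$ of wealth is held in the stock. Then $X>0$, so the loss $((1-X_1)^+)^2$ is at most $1$, and
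\begin{equation}\label{logX}
\log X_s=\log x-m\int_0^s(1-p_v)\,\dd v+\int_0^s\!\!\int\log(1+p_vz)\,\mathsf N(\dd v,\dd z)+\xi_s .
\end{equation}
Here $\xi_s=\int_0^s(p_v\hat\mu_\ep-\frac12\ep\si^2p_v^2)\,\dd v+\sqrt\ep\,\si\int_0^sp_v\,\dd W_v$. By the exponential martingale inequality,
\begin{equation}\label{small}
\P(\xi_1<-\eta)\le\varpi(\eta):=\exp\big(-\eta^2/(8\ep\si^2)\big)\qquad\text{for }\eta\ge C\ep .
\end{equation}

\begin{lemma}\label{lem:upper}
Let $x>0$ and $C\ep\le\eta\le1$. Then
\begin{equation}\label{hold}
V(x)\le\E\big[((1-xe^{-\Sigma-\eta})^+)^2\big]+\varpi(\eta)\le\P(\Sigma>\log x-\eta)+\varpi(\eta).
\end{equation}
If $m>1$, then also
\begin{equation}\label{buffer}
V(x)\le\P\Big(\sum_{i\le N_1}\min(j_i,\log m)>\log x-2\Big)+\varpi(1).
\end{equation}
Under {\rm(H1)}, for fixed $m$, $n\ge0$ and $x>B_n(m)$, we have $V(x)=O(\ep^{n+1})$.
\end{lemma}

\begin{proof}
Upward jumps only increase \eqref{logX}. For \eqref{hold} take $p=1$. For \eqref{buffer} take $p=1-1/m$. A crash of depth $j$ then multiplies the wealth by $1-p+pe^{-j}\ge\max(e^{-j},1/m)$.

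For the last claim, put $p_0=1$ and $p_\ell=(1-B_{\ell-1}/B_\ell)/k$ for $\ell\ge1$. These functions of $m$ take values in $[0,1]$ by \eqref{gap}. Differentiating \eqref{Bn} gives $B_\ell'=(B_{\ell-1}-qB_\ell)/k$ for $\ell\ge1$. Hence
\begin{equation}\label{indiff}
B_\ell'=(1-p_\ell)B_\ell\quad(\ell\ge0),\qquad (1-kp_\ell)B_\ell=B_{\ell-1}\quad(\ell\ge1).
\end{equation}
Hold the proportion $p_{n-N_{s-}}(m(1-s))$ while $N_{s-}\le n$, and the proportion $1$ afterwards. By \eqref{logX} and \eqref{indiff}, the process
\[
\log X_s-\log B_{n-N_s}(m(1-s))-\xi_s
\]
is nondecreasing as long as $N_s\le n$. Since $B_\ell(0)=1$, the target is missed only if $N_1>n$ or $\xi_1<-\log(x/B_n(m))$. These events have probability $O(\ep^{n+1})$.
\end{proof}

\section{Lower Bounds by Forced Crashes}\label{sec:lower}

Fix $w\in(0,1)$. Mark each crash independently with probability $w$, and add the marks to the filtration as they occur. The marked crashes form a Poisson process independent of $W$ and of the other jumps. Let $\Sigma^\circ_s$ and $\Gamma^\circ_s$ be the sums of $j$ and of $e^j-1$ over the marked crashes up to time $s$.

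\begin{lemma}\label{lem:dual}
Let $\Q$ be a law for the marked crashes whose density with respect to their original law is at most $D$. Suppose that, under $\Q$, we have $\Sigma^\circ_1\le s_+$ for a constant $s_+$, and the compensator of $\Gamma^\circ$ in the filtration of the marked crashes is $\int_0^\cdot a_s\,\dd s$ with $a_s\le m$. Then
\[
V(x)\ge e^{-C_w\ep}D^{-1}e^{-2s_+}\Big(\big(\E^\Q[e^{\Sigma^\circ_1}]-x\big)^+\Big)^2,
\]
where $C_w$ depends only on $w,\nu,\theta$.
\end{lemma}

\begin{proof}
Let $U$ be the return process of the stock with the marked crashes removed. Multiply the intensity of the unmarked crashes by $1+\beta$, where
\[
\beta(1-w)\int z^-\,\nu(\dd z)=\theta+w\int z^-\,\nu(\dd z).
\]
This makes $U$ a martingale. The density $Z'$ of this change satisfies $\E[Z'^2]=e^{\ep\beta^2(1-w)\lambda}$. Let $Z''$ be the density of $\Q$. It is independent of $Z'$, and $\E[Z''^2]\le D$. Put $\tilde\P=Z'Z''\cdot\P$.

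Take any admissible portfolio, and let $y_s=X_{s-}-\pi_s$ be its cash balance. A marked crash of depth $j$ changes $e^{\Sigma^\circ}X$ by $e^{\Sigma^\circ_{s-}}(e^j-1)y_s$. Since $R(y)=-my^+$,
\[
\dd\big(e^{\Sigma^\circ_s}X_s\big)=e^{\Sigma^\circ_{s-}}\big(-my_s^+\,\dd s+\pi_s\,\dd U_s+y_s\,\dd\Gamma^\circ_s\big).
\]
Under $\tilde\P$ the drift has the sign of $-my_s^++a_sy_s\le0$, so $e^{\Sigma^\circ}X$ is a local supermartingale. It is dominated by $e^{s_+}\sup_s|X_s|$, which is $\tilde\P$-integrable by the Cauchy-Schwarz inequality. Therefore $\tilde\E[e^{\Sigma^\circ_1}X_1]\le x$, and
\[
\E^\Q[e^{\Sigma^\circ_1}]-x\le e^{s_+}\tilde\E[(1-X_1)^+]\le e^{s_+}\Big(\E[Z'^2]\,D\;\E\big[((1-X_1)^+)^2\big]\Big)^{1/2}.\qedhere
\]
\end{proof}

We use two choices of $\Q$. The first makes crashes arrive as fast as the lemma permits.

\begin{lemma}\label{lem:fast}
Under {\rm(H1)}, for fixed $m$, $n\ge0$ and $x<B_n(m)$, we have $V(x)\ge c\ep^n$ for small $\ep$.
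\end{lemma}

\begin{proof}
Let $\bar\jmath=-\log q$. Under $\Q$, let marked crashes arrive at rate $mq/k$ until $n$ of them have occurred, and never afterwards. Let their depths be independent, with law $\bar\nu$ conditioned on $[\bar\jmath-\eta,\bar\jmath]$. Since $e^{\bar\jmath}-1=k/q$, we have $a_s\le m$. Each of the at most $n$ crashes contributes a factor $O(1/\ep)$ to the density, so $D\le C\ep^{-n}$. As $\eta\to0$, $\E^\Q[e^{\Sigma^\circ_1}]\to B_n(m)>x$. Fix a small $\eta$ and apply Lemma \ref{lem:dual}.
\end{proof}

The second choice spreads the crashes over the whole period. It gives a bound that is uniform in $m$.

\begin{lemma}\label{lem:bridge}
Let $n\ge0$, and let $\mathcal E\subset(0,\infty)^n$ be a symmetric Borel set on which
\[
s_-\le\sum_ij_i\le s_+,\qquad \sum_i(e^{j_i}-1)\le bm .
\]
Then
\[
V(x)\ge(1-o(1))\,\frac{\ep^n\bar\nu^{\otimes n}(\mathcal E)}{n!}\;e^{-2s_+}\Big(\big((1-b)e^{s_-}-x\big)^+\Big)^2 .
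\]
Here $o(1)\to0$ as $\ep\to0$, uniformly in $m,x,b,s_\pm$ and $\mathcal E$.
\end{lemma}

\begin{proof}
Let $A$ be the event that there are exactly $n$ marked crashes and that their depths lie in $\mathcal E$. Then $\P(A)=e^{-\ep w\lambda}(\ep w)^n\bar\nu^{\otimes n}(\mathcal E)/n!$, which we may assume positive.

Given $A$ and the depths, the crash times are independent and uniform on $[0,1]$. For a uniform time $\upsilon$, the process $\one_{\upsilon>s}/(1-s)$ is the intensity of $\upsilon$ and is a martingale on $[0,1)$. Both properties survive summation and projection on the filtration $(\mathcal G_s)$ of the marked crashes. So under $\P(\cdot\mid A)$ the compensator of $\Gamma^\circ$ has the density
\[
a_s=\frac{\E[\Gamma^\circ_1-\Gamma^\circ_s\mid\mathcal G_s,A]}{1-s},
\]
and $a$ is a nonnegative martingale with $a_0\le bm$. Let $\vartheta=\inf\{s:a_s>m\}\wedge1$. Doob's inequality gives $\P(\vartheta<1\mid A)\le b$.

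Let $\Q$ agree with $\P(\cdot\mid A)$ up to and including time $\vartheta$, and allow no marked crash after $\vartheta$. Its density is
\[
\frac{\P(A\mid\mathcal G_\vartheta)}{\P(A)}\;e^{\ep w\lambda(1-\vartheta)}\,\one_{\{\text{no marked crash after }\vartheta\}}\le\frac{e^{\ep\lambda}}{\P(A)} .
\]
This law satisfies the hypotheses of Lemma \ref{lem:dual}, and $\E^\Q[e^{\Sigma^\circ_1}]\ge(1-b)e^{s_-}$. We obtain the claim with the factor $w^ne^{-(C_w+2\lambda)\ep}$ in place of $1-o(1)$. Finally, $w$ may be taken arbitrarily close to $1$.
\end{proof}

\section{Bounded Crashes}\label{sec:bounded}

Assume (H1), and write $B_n=B_n(m)$. Combine Lemmas \ref{lem:upper} and \ref{lem:fast} with \eqref{secant}, taking $x''=e^m$, where $V$ vanishes. For fixed $m$ and $n\ge0$ this gives
\begin{equation}\label{orders}
V(x),\,Y(x)\le C\ep^{n+1}\quad\text{if }x>B_n,\qquad V(x),\,Y(x)\ge c\ep^n\quad\text{if }x<B_n .
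\end{equation}
By monotonicity, these bounds are locally uniform in $x$.

For $\pi\ge0$, the upward jumps and $\hat\mu_\ep$ contribute $O(\ep)Y(x)$ to the derivative of $H$. So
\begin{equation}\label{Hprime}
H'(\pi)=\ep\si^2\pi V_{xx}+\ep\int z^-Y(x+\pi z)\,\nu(\dd z)-\big(m\one_{\pi<x}+O(\ep)\big)Y(x),\qquad\pi\ne x,
\end{equation}
with $O(\ep)$ uniform in $m$, $x$ and $\pi$. By \eqref{rho}, the one-sided derivatives at $\pi=x$ are
\begin{equation}\label{onesided}
H'(x-)=(\rho-r_1)V_x,\qquad H'(x+)=(\rho-r_2)V_x .
\end{equation}

\subsection{Proof of Theorem \ref{thm:rare}}

Part (i) is contained in \eqref{orders}.

\medskip\noindent\emph{Part (ii).} Let $x$ range over a compact subset of $(B_n,e^m)$. Fix $\eta>0$ and put $\pi=(x-B_{n-1})/k+\eta$. For $z$ in a fixed neighbourhood of $-k$, which has positive $\nu$-measure, $x+\pi z\le B_{n-1}-k\eta/2$. By \eqref{orders}, the second term of \eqref{Hprime} is at least $c\ep^n$, while the third is $O(\ep^{n+1})$. The first is positive. Thus $H'(\pi\pm)>0$, and $\pi^*(x)<\pi$ for small $\ep$. The statement about $\fS_t$ follows, because $(x-B_{n-1})/k<x$ exactly when $x<B_{n-1}/q$. The interval is nonempty by \eqref{gap}.

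Next let $\pi_n=(B_n-B_{n-1})/k$, which lies in $(0,B_n)$. Take $\eta$ small, $x\in[B_n-2\eta,B_n-\eta]$ and $\pi=\pi_n-3\eta/k$. Then $0<\pi<x$ and $x-k\pi\ge B_{n-1}+\eta$. So the second term of \eqref{Hprime} is $O(\ep^{n+1})$, while $Y(x)\ge c\ep^n$. By the mean value theorem, some $x$ in this interval has $V_{xx}\le Y(B_n-2\eta)/\eta=O(\ep^n)$. At that point $H'(\pi)<0$, so $\pi^*(x)>\pi_n-3\eta/k$.

We have already shown that $\pi^*(B_n+\eta)\le\pi_n+2\eta/k$ for small $\ep$. By continuity, $|\pi^*-\pi_n|\le3\eta/k$ somewhere in $[B_n-2\eta,B_n+\eta]$. Letting $\eta\to0$ slowly enough gives $x_\ep$.

\medskip\noindent\emph{Part (iii).} We first obtain bounds whose constants do not depend on $m$. By \eqref{hold} and \eqref{secant}, for $\ell\ge0$,
\begin{equation}\label{unifupper}
V(x),\,Y(x)\le C\ep^\ell\qquad\text{locally uniformly in }x>q^{1-\ell}.
\end{equation}
Apply Lemma \ref{lem:bridge} with $\mathcal E=[\bar\jmath-\eta,\bar\jmath]^n$ and $b=nk/(qm)$. If $\eta$ is small and $m$ is large, it gives $V\ge c\ep^n$ on $I$. Since $V(q^{-n-1})=O(\ep^{n+1})$, \eqref{secant} gives $Y\ge c\ep^n$ on $I$. Also $Y(qx)\le C\ep^{n-1}$ on $I$, by \eqref{unifupper}. Hence \eqref{Hprime} yields
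\[
H'(x-)\le\ep\si^2xV_{xx}+(C-cm)\ep^n,\qquad x\in I,
\]
with $c$ and $C$ independent of large $m$. Choose $m_0$ so large that, in addition, $cm_0-C\ge1$, and fix $m\ge m_0$. At a point of $I$ where $\rho\le r_1$ we then have $V_{xx}\ge c\ep^{n-1}$. But $\int_IV_{xx}\,\dd x\le Y(\min I)\le C\ep^n$. Such points therefore form a set of measure $O(\ep)$.

It remains to exclude borrowing. Since $V\ge c\ep^n$ on $I$, \eqref{orders} forces
\begin{equation}\label{below}
\max I\le B_n .
\end{equation}
So $q\max I<B_{n-1}$ by \eqref{gap}. Then \eqref{orders}, \eqref{Hprime} and \eqref{unifupper} give $H'(x+)\ge c\ep^n-C\ep^{n+1}>0$ on $I$. That is, $\rho<r_2$ on $I$. Points with $r_1<\rho<r_2$ are interior to $\fN_t$, which proves (iii).

\medskip\noindent\emph{Part (iv).} Let $P_n=(\lambda\ep)^n/n!$ and $b=nk/(qm)$. For $y>q$ and $n\ge0$, \eqref{hold} and Lemma \ref{lem:bridge} give
\begin{equation}\label{sandwich}
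\big((1-b-y)^+\big)^2\le\liminf_{\ep\to0}\frac{V(yq^{-n})}{P_n}\le\limsup_{\ep\to0}\frac{V(yq^{-n})}{P_n}\le\big((1-y)^+\big)^2 .
\end{equation}
Let $1\le n\le qm/10$, so that $b\le k/10$, and take $x=(1-k/2)q^{-n}$. Use \eqref{secant} at $x$ with $x''=q^{-n}$, and at $qx$ with $x'\downarrow q^{2-n}$. By \eqref{sandwich},
\[
\liminf_{\ep\to0}\frac{Y(x)}{q^nP_n}\ge\frac{(0.4k)^2}{0.5k}=0.32k,\qquad
\limsup_{\ep\to0}\frac{Y(qx)}{q^{n-1}P_{n-1}}\le\frac{k^2}{0.5k}=2k .
\]
Since $\ep\lambda P_{n-1}=nP_n$, it follows that
\[
\limsup_{\ep\to0}\frac{\ep\lambda kY(qx)}{mY(x)}\le6.25\,b<0.7 .
\]
The bounds \eqref{sandwich} are continuous in $y$ and $Y$ is monotone. So this ratio stays below $0.7$ on a small fixed interval $I$ around $x$, for small $\ep$. Some point of $I$ has $V_{xx}=O(\ep^n)$, and there $H'(x-)<0$ by \eqref{Hprime}. As in part (iii), \eqref{below} holds and $\rho<r_2$ on $I$.

For each $n\le qm/10$ we have found an interior point $x_n$ of $\fN_t$ in $(q^{1-n},B_n]$. Part (ii) gives a point $x_n'\in\fS_t$ with
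\begin{equation}\label{interlace}
q^{1-n}<x_n\le B_n<x_n'<B_{n-1}/q\le q^{-n}.
\end{equation}
These points interlace, which proves (iv).\qed

\subsection{Proof of Theorem \ref{thm:main} under (H1)}

For $n=1,\dots,M$, choose a compact interval $I_n\subset(q^{1-n},q^{-n})$ of positive length. Take $m$ larger than all the corresponding $m_0$, and then take $\ep$ small. Parts (ii) and (iii) of Theorem \ref{thm:rare}, together with \eqref{below}, provide points satisfying \eqref{interlace}. The original market has the normalization \eqref{normal} when $T=\ep$ and $r_1=r_2-m/\ep$.\qed

\section{Unbounded Crashes}\label{sec:unbounded}

Assume (H2). There is now no largest crash. However, \eqref{buffer} shows that a small cash reserve caps the effective depth of a crash at $\log m$. We match this cap to the typical depth of the crashes that cause a shortfall. Let $J\to\infty$, and set
\[
L=aJ^\alpha,\qquad m=e^J,\qquad\ep=e^{-(\alpha-1)L},\qquad\chi(y)=\alpha-1+y^\alpha .
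\]
Then $m=e^{o(L)}$, and
\begin{equation}\label{tail}
\ep\,\bar\nu((yJ,\infty))=e^{-(\chi(y)+o(1))L},\qquad y\ge0 .
\end{equation}
The function $\chi$ is increasing and strictly convex. Moreover $\chi(y)\ge\alpha y$, with equality only at $y=1$.

For $\ell\ge1$ and a nonempty closed set $F\subset[0,\infty)^\ell$,
\begin{equation}\label{LD}
\P\big(N_1=\ell,\ (j_i/J)_{i\le\ell}\in F\big)\le\exp\Big(-L\min_{y\in F}\sum_i\chi(y_i)+o(L)\Big).
\end{equation}
To see this, cover $F$ by finitely many upper orthants at whose corners $\sum_i\chi(y_i)$ is at least the minimum minus a small number, and apply \eqref{tail}. Since $\P(N_1\ge\ell)\le(\lambda\ep)^\ell$, only finitely many $\ell$ matter in each estimate below.

These estimates are too rough to control $V_x$ at a given point. We therefore integrate the criterion for saving. Put $f(u)=V(e^u)\in[0,1]$, and for $u<m$ define
\begin{equation}\label{Psi}
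\Psi(u)=(m+\hat\mu_\ep-\ep\si^2)f(u)+\ep\si^2f'(u)+\ep\int\frac z{1+z}\,f\big(u+\log(1+z)\big)\,\nu(\dd z).
\end{equation}
The integral converges by (H2). Differentiating and comparing with \eqref{rho}, we find
\begin{equation}\label{Psiprime}
\Psi'(u)=(\rho(x)-r_1)\,xV_x(x),\qquad x=e^u .
\end{equation}
So $\Psi'>0$ exactly on the saving region. It is enough to show that $\Psi$ changes sign many times. As $f$ is nonincreasing,
\begin{equation}\label{Psi2}
\Psi(u)=(m+O(\ep))f(u)-\ep\si^2|f'(u)|-\ep\int(e^j-1)f(u-j)\,\bar\nu(\dd j).
\end{equation}

\begin{lemma}\label{lem:pos}
Fix $n\ge1$. For every sufficiently small $\delta>0$ and all large $J$, there is $u\in[(n-\delta)J,(n-\delta)J+1]$ with $\Psi(u)>0$. Moreover
\begin{equation}\label{flower}
f((n-\delta)J)\ge e^{-(\alpha n+o(1))L}.
\end{equation}
\end{lemma}

\begin{proof}
Put $u_0=(n-\delta)J$ and $y_0=1-\delta/n$. Among $\ell$-tuples with $\sum_i y_i\ge n-\delta$, the sum $\sum_i\chi(y_i)$ has the minimum $\ell\chi((n-\delta)/\ell)$, attained only at equal entries. For $\delta=0$ the unique best $\ell$ is $n$. This remains true for small $\delta$, because $\ell\chi\ge\ell(\alpha-1)$. Thus $(y_0,\dots,y_0)\in\R^n$ is the unique minimizer over all finite tuples.

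Choose $\gamma>0$ with $y_0+\gamma<1-2n\gamma$. Let $\kappa=e^{(y_0+\gamma)J}$ and
\[
\mathcal E(v)=\Big\{j\in(0,(y_0+\gamma)J]^n:\ \sum_ij_i>v\Big\},\qquad G(v)=\frac{\ep^n\bar\nu^{\otimes n}(\mathcal E(v))}{n!}.
\]
By \eqref{tail}, applied to depths slightly above $y_0J$,
\begin{equation}\label{Glower}
G(u_0+2)\ge e^{-(n\chi(y_0)+o(1))L}.
\end{equation}
Consider the event that $\Sigma>u_0-2$ but the crashes are not $n$ in number with all depths at most $(y_0+\gamma)J$. By \eqref{LD} and the uniqueness of the minimizer, its probability is at most $e^{-(n\chi(y_0)+c)L}$. By (H2), every moment of $\Gamma$ is bounded uniformly in $\ep\le1$. So H\"older's inequality and \eqref{Glower} show that this event contributes $o(G(u_0+2))$ to the mean of $1+\Gamma$. Consequently
\begin{equation}\label{dominant}
\E\big[(1+\Gamma)\one_{\Sigma>v}\big]\le C\kappa\,G(v),\qquad|v-u_0|\le2 .
\end{equation}

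Let $\eta=L^{-2}$. There is $u\in[u_0,u_0+1]$ with $G(u-2\eta)\le2G(u+\eta)$. Otherwise $\log G$ would drop by at least $cL^2$ on $[u_0-1,u_0+2]$, contradicting \eqref{Glower} and $G\le1$. Write $G=G(u+\eta)$, and note that $\varpi(\eta)=o(G)$.

By \eqref{hold}, the Mecke formula for Poisson processes \cite[Theorem 4.1]{LP17}, and \eqref{dominant},
\[
\ep\int(e^j-1)f(u-j)\,\bar\nu(\dd j)\le\E\big[\Gamma\one_{\Sigma>u-\eta}\big]+C\varpi(\eta)\le C\kappa G .
\]
By \eqref{secant}, \eqref{hold} and \eqref{dominant}, we have $|f'(u)|\le2f(u-\eta)/\eta\le C\kappa G/\eta$. Since $\ep/\eta\to0$, the two negative terms in \eqref{Psi2} total at most $C\kappa G$.

Now apply Lemma \ref{lem:bridge} to $\mathcal E(u+\eta)$, with $s_-=u+\eta$, $s_+=u_0+n\gamma J$ and $b=n\kappa/m=o(\eta)$. It gives
\[
f(u)\ge c\,\eta^2e^{-2n\gamma J}G .
\]
Thus $mf(u)\ge cL^{-4}e^{(1-2n\gamma)J}G$. By the choice of $\gamma$, this exceeds any multiple of $\kappa G$ for large $J$. Hence $\Psi(u)>0$. Finally, \eqref{flower} follows from $f(u_0)\ge f(u)$, \eqref{Glower} and $\chi(y_0)\le\alpha$.
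\end{proof}

The bound \eqref{flower} also holds for $n=0$, by Lemma \ref{lem:bridge} with no forced crash.

\begin{lemma}\label{lem:neg}
Fix $n\ge1$. For every sufficiently small $\delta>0$ and all large $J$, $\Psi((n+\delta)J)<0$.
\end{lemma}

\begin{proof}
Put $u=(n+\delta)J$. For large $J$, the event in \eqref{buffer} requires at least $n+1$ crashes, of total depth at least $nJ$. Let
\[
\beta=\min_{\ell\ge n+1}\ell\chi(n/\ell)-\alpha n .
\]
This number is positive and does not depend on $\delta$. By \eqref{LD},
\[
(m+O(\ep))f(u)\le e^{-(\alpha n+\beta+o(1))L}.
\]
On the other hand, a crash of depth $j>(1+2\delta)J$ takes $u$ below $(n-1-\delta)J$. By \eqref{tail} and \eqref{flower},
\[
\ep\int(e^j-1)f(u-j)\,\bar\nu(\dd j)\ge e^{-(\chi(1+2\delta)+\alpha(n-1)+o(1))L}.
\]
For small $\delta$ we have $\chi(1+2\delta)<\alpha+\beta$. The claim follows from \eqref{Psi2}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main} under (H2)}

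Choose $\delta<1/2$, and then $J$, so that Lemmas \ref{lem:pos} and \ref{lem:neg} apply for $n=1,\dots,M+1$. We obtain points
\[
u_1<u_1'<u_2<\dots<u_M'<u_{M+1}<m,\qquad \Psi(u_n)>0>\Psi(u_n').
\]
By \eqref{Psiprime} and the mean value theorem, $\rho>r_1$ at some point with logarithm in $(u_n,u_n')$. Likewise $\rho<r_1$ at some point $x_n'$ with logarithm in $(u_n',u_{n+1})$. Between these two points, continuity gives $x_n$ with $r_1<\rho(x_n)<r_2$. Take $T=\ep$ and $r_1=r_2-m/\ep$ in the original market.\qed

\section{Concluding Remarks}\label{sec:cr}

When the stock can crash, Markowitz's problem with two rates still has a smooth value function and an optimal feedback, but it can no longer be described by two free boundaries in general. Under (H1) or (H2), the number of boundaries has no bound that is uniform in the saving rate and the horizon. A numerical method that assumes one borrowing boundary and one saving boundary therefore needs separate justification.

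Our examples use a large spread, and we have not determined the smallest spread at which the saving region splits. We do not know whether the borrowing region is always an interval. We also leave open crashes whose depths have exponential tails, stocks with only upward jumps, and upward jumps without withdrawal of the surplus.

\appendix
\section{Proofs of Theorems \ref{thm:V} and \ref{thm:veri}}

We return to the original market. We use two standard results.

First, the value function of a jump-diffusion control problem with Lipschitz coefficients and a compact control set is a viscosity solution of its HJB equation \cite{Ph98}. A cost of quadratic growth is reached by truncation and stability. As $\nu$ is finite, the solution itself may be kept in the integral term when testing.

Second, let $I$ be compact, and let $A,b,F$ be bounded continuous functions of $(x,t,\pi)$. Suppose they are H\"older continuous in $(x,t)$ uniformly in $\pi\in I$, and $A\ge c>0$. Then every continuous viscosity solution of
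\begin{equation}\label{EK}
v_t+\min_{\pi\in I}\{Av_{xx}+bv_x+F\}=0
\end{equation}
in an open set is of class $C^{2,1}$ there. This is the interior Evans-Krylov regularity theorem; see \cite{Wa92} and \cite[Chapter XIV]{Li96}.

\medskip\noindent\emph{Step 1: estimates in $x$.} Since $R$ is concave and Lipschitz, pathwise comparison in \eqref{wealth} shows that $X_T$ is concave in $(x,\pi)$, and nondecreasing and Lipschitz in $x$. So $\|(d-X_T)^+\|_{L^2}$ is convex in $(x,\pi)$, and $\sqrt V$ is convex, nonincreasing and Lipschitz in $x$.

Taking $\pi=0$ gives the upper bound in
\begin{equation}\label{quad}
c\,((h(t)-x)^+)^2\le V(x,t)\le C((h(t)-x)^+)^2 .
\end{equation}
For the lower bound, raise the crash intensity by the constant factor that makes the mean return equal to $r_1$. The density is square integrable. As $R(y)\le r_1y$, the process $e^{-r_1s}X_s$ becomes a supermartingale, and the Cauchy-Schwarz inequality gives the bound.

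Adding $\pm\delta S_{s-}/S_t$ to a portfolio and $\pm\delta$ to the initial wealth leaves the cash balance unchanged. Hence
\[
V(x+\delta,t)+V(x-\delta,t)-2V(x,t)\le2\delta^2\,\E[(S_T/S_t)^2].
\]
So $V_x$ exists and is Lipschitz in $x$. By convexity and \eqref{quad},
\begin{equation}\label{Vx}
c(h(t)-x)\le-V_x\le C(h(t)-x)\quad\text{in }Q^T .
\end{equation}

\medskip\noindent\emph{Step 2: existence and continuity in $t$.} Let $\vartheta=\inf\{s\ge t:X_s\ge h(s)\}\wedge T$. Switching to cash at $\vartheta$ does not increase the cost. Put $\Delta_s=(h(s)-X_s)^+$. By It\^o's formula, convexity of the jump terms and $R(y)\le r_1y$, the drift of $\Delta^2$ before $\vartheta$ is at least
\[
2r_1\Delta^2-2(\mu-r_1)\pi\Delta+\si^2\pi^2\ge\tfrac12\si^2\pi^2-C\Delta^2 .
\]
Considering $e^{Cs}\Delta_s^2$, we get $\E\int_t^\vartheta\pi_s^2\,\dd s\le C\,\E[((d-X_T)^+)^2]$. There is thus a minimizing sequence bounded in $L^2$. The cost is convex and continuous in $\pi$, so an optimal portfolio exists, with norm at most $C(1+|x|)$.

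The value depends on $t$ only through the horizon $\tau=T-t$. Extend an optimal portfolio for the horizon $\tau$ by $\pi=0$ for a time $\delta$. This changes the terminal wealth by at most $C(1+|x|)\delta$ in $L^2$. Conversely, for an optimal portfolio as above on $[0,\tau+\delta]$,
\[
\|\E[X_{\tau+\delta}\mid\mathcal F_\tau]-X_\tau\|_{L^2}\le C(1+|x|)\sqrt\delta .
\]
Together with Jensen's inequality, these two facts give
\begin{equation}\label{time}
|V(x,t)-V(x,t')|\le C(1+x^2)|t-t'|^{1/2}.
\end{equation}

\medskip\noindent\emph{Step 3: large controls are not needed.} Let $V^K$ be the value when $|\pi|\le K$ and $K^{-1}$ times an independent Brownian motion is added to \eqref{wealth}. The added noise changes the square root of the value by $O(1/K)$. Bounded portfolios are dense in $L^2$, so Dini's theorem gives $V^K\to V$ locally uniformly. Each $V^K$ is convex and nonincreasing in $x$, and
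\[
c(x^-)^2-C\le V^K\le C(1+x^2)
\]
uniformly in $K\ge1$. It satisfies \eqref{time} with a constant depending on $K$. The integral term in its HJB equation is therefore locally H\"older continuous, and we may regard it as $F$ in \eqref{EK}. That equation is uniformly parabolic, so $V^K\in C^{2,1}$ for $t<T$.

Write $H^K$ for \eqref{H} with $v=V^K$ in place of $V$. Then
\begin{align*}
H^K(\pi)-H^K(0)={}&\tfrac12\si^2\pi^2v_{xx}+\int\big(v(x+\pi z)-v(x)-\pi zv_x\big)\nu(\dd z)\\
&+\big(R(x-\pi)-R(x)+\mu\pi\big)v_x .
\end{align*}
For $\pi\le0$ all three terms are nonnegative, since $\mu>r_2$. For $\pi\ge0$ the sum is at least $c\pi^2-C(1+x^2)$, because crashes occur and $v$ grows quadratically at $-\infty$. On a bounded set of $x$, the minimum may thus be restricted to $[0,K_1]$, for any large $K_1$ independent of $K\ge K_1$. By stability, $V$ is a viscosity solution there of $V_t+\min_{[0,K_1]}H=0$.

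\medskip\noindent\emph{Step 4: small controls are not needed.} Work in a small cylinder in $Q^T$, where $V_x\le-c$. Suppose a test function $\varphi$ touches $V$ from below. Then $\varphi_x=V_x$ and $\varphi_{xx}\le C$ at the contact point. The corresponding Hamiltonian has $\pi$-derivative at most $C\pi-(\mu-r_2)c$ for $\pi\ge0$. So it decreases on an interval $[0,\delta]$ that does not depend on $\varphi$. Its minima over $[0,K_1]$ and $[\delta,K_1]$ therefore agree. If $\varphi$ touches from above, the viscosity inequality holds for each $\pi$ separately, and so it survives restriction to $[\delta,K_1]$.

Hence $V$ solves an equation of the form \eqref{EK} with $A\ge\si^2\delta^2/2$. Its integral term is H\"older continuous by Step 1 and \eqref{time}. So $V\in C^{2,1}(Q^T)$; the time $t=0$ is covered by lengthening the horizon. Since $K_1$ is arbitrarily large and $H(\pi)\ge H(0)$ for $\pi\le0$, the equation holds with the minimum over $\R$. Finally, convexity of $\sqrt V$ and \eqref{quad} give $V_{xx}\ge2((\sqrt V)_x)^2\ge c$. This proves Theorem \ref{thm:V}.

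\medskip\noindent\emph{Step 5: verification.} The function $H$ is uniformly convex in $\pi$ and continuous in $(x,t,\pi)$. So it has a unique minimizer, which is continuous. For $\pi\ge0$, the bounds on $V_{xx}$ give
\[
c\pi+(\mu-r_1)V_x\le H'(\pi\pm)\le C\pi+(\mu-r_2)V_x .
\]
With \eqref{Vx}, this yields the bounds on $\pi^*$. The description of the three regions follows from \eqref{onesided}.

Take any admissible $\pi$. Let $\vartheta_n$ be the exit time of $(X_s,s)$ from the set $\{-n<x<h(s)-1/n,\ s<T-1/n\}$. Apply It\^o's formula between the finitely many jumps, up to $\vartheta_n$, and take expectations. As $X$ is quasi-left-continuous, $\vartheta_n\uparrow\vartheta$ and $X_{\vartheta_n}\to X_\vartheta$. Dominated and monotone convergence give
\[
\E\big[((d-X_T)^+)^2\big]\ge\E\,V(X_\vartheta,\vartheta)=V(x,t)+\E\int_t^\vartheta\big(H(\pi_s)-\min H\big)(X_{s-},s)\,\dd s .
\]
The first inequality is an equality if only cash is held after $\vartheta$. An optimal portfolio exists by Step 2, and for every optimal portfolio the integral must vanish. So $\pi_s=\pi^*(X_{s-},s)$ almost everywhere before $\vartheta$.

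If there are no upward jumps, then $\pi^*>0$ implies that the optimal wealth cannot jump over $h$. With cash held after $\vartheta$ we get $X_T\le d$, and its cost equals $\E[(X_T-d)^2]$. Every portfolio satisfies $\E[(X_T-d)^2]\ge V(x,t)$, so this one is also optimal for the quadratic criterion. This proves Theorem \ref{thm:veri}.\qed

\end{document}
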